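# On the optimal Lipschitz constant for uniform strict minima of cone-convex mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far the Lipschitz stability theorem for uniform strict minima of order 2 can be extended. If the image space has dimension at least two, its uniform domination hypothesis forces the minima to stay fixed. We therefore assume domination only for the unperturbed problem. For continuously differentiable $K$-convex mappings, the optimal Lipschitz constant of a selection of minima under linear perturbations is then $\beta(K)/(2\kappa)$, where $\kappa$ is the growth constant and $\beta(K)$ is an explicit constant of the cone. For a normal cone in a Banach space, all such mappings have Lipschitz selections if and only if the cone has a bounded base. For $n$ variables and $2^{n-1}$ objectives with the maximum norm, the optimal constant is $2^{n-1}/(2\kappa)$. Without any domination, continuous selections may fail to exist for two convex objectives of two variables.

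**Keywords:** uniform strict minima, tilt stability, $K$-convex mappings, Lipschitz selections, domination property, bounded base

## 1. Introduction

For a real-valued function $f$, Lipschitz dependence of minimizers on linear perturbations (tilt stability, see Poliquin and Rockafellar, 1998) follows from uniform quadratic growth. Suppose that for each small functional $a$ there is a point $x_a$ in a fixed neighbourhood $V$ such that

$$(f-a)(v)\ge (f-a)(x_a)+\kappa\|v-x_a\|^2\quad\text{for all } v\in V.$$

Adding two such inequalities gives $\|x_a-x_{a'}\|\le\|a-a'\|/(2\kappa)$; see Bonnans and Shapiro (2000) and Drusvyatskiy and Lewis (2013).

Bednarczuk and Leśniewski (2015) extended this growth condition to mappings $f:X\to Y$, where $Y$ is ordered by a cone $K$ and the perturbations are linear operators. Their Theorem 1 gives the Lipschitz constant $2/\kappa$, whatever the spaces and the cone. It requires a uniform domination property, which is automatic in the scalar case. We ask how much of this hypothesis can be given up, and at what cost. The answer has three parts.

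1. If $\dim Y\ge2$, the hypotheses of that theorem imply that $x_a$ does not depend on $a$. They exclude every differentiable mapping.
2. Suppose that $f$ is $K$-convex and continuously differentiable, and that domination holds for $f$ alone. Then the optimal Lipschitz constant of a selection of minima is $\beta(K)/(2\kappa)$, with $\beta(K)$ defined in Section 4. For normal cones it is finite exactly when $K$ has a bounded base. If $\dim Y=m$, the worst case already occurs with $1+\lceil\log_2m\rceil$ variables. For $m$ objectives with the maximum norm, $\beta(K)=m$.
3. If domination is dropped and $\dim Y\ge2$, a $K$-convex mapping on $\mathbb R^2$ with Lipschitz derivative may have a uniform strict minimum and no continuous selection of minima.

The main result is the lower bound in the second part. The matching upper bound comes from the classical weighted-sum method, so no other rule for choosing minima does better in the worst case.

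The stability of vector problems under linear perturbations has been studied through condition numbers by Bianchi et al. (2013) and through semicontinuity by Nghi, Kien and Tuyen (2025). Uderzo (2021) gives stability conditions for ideal minima. On the negative side, Svaiter (2018) showed that one particular choice, the multiobjective steepest descent direction, is not Lipschitz. Baes and Munari (2020) constructed a convex portfolio problem without continuous selections. Lower bounds valid for all selections are classical for convex bodies (Przesławski and Yost, 1989), but we know of none for minima under uniform growth. Our construction uses the familiar fact that a Pareto point of a strongly convex problem can encode its weights (see Hamada et al., 2020).

Section 2 contains the definitions, and Section 3 treats uniform domination. In Sections 4 and 5 we introduce $\beta(K)$ and prove the upper bound. The examples are constructed in Section 6, and the lower bounds are proved in Section 7. Section 8 deals with the case of no domination.

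## 2. Uniform strict minima and selections

Let $X$ and $Y$ be nonzero real Banach spaces, and let $K\ne\{0\}$ be a closed convex pointed cone in $Y$. We write $y\le_Ky'$ if $y'-y\in K$, and $\mathbb B$ for the open unit ball. Euclidean norms are used on the domains $\mathbb R^n$. The dual cone $K^*$ separates the points of $Y$. Put

$$\rho(y):=d(y,-K)=\max\{\mu(y):\ \mu\in K^*,\ \|\mu\|\le1\}. \tag{1}$$

The function $\rho$ is sublinear, nondecreasing with respect to $\le_K$, and positive on $K\setminus\{0\}$.

For $f:X\to Y$ and $a\in\mathcal L(X,Y)$ let $f_a:=f-a$. A point $x$ is a *minimum* of $f$ if there is no $v$ with $f(v)-f(x)\in-K\setminus\{0\}$. It is a *weak minimum* if there is no $v$ with $f(v)-f(x)\in-\operatorname{int}K$.

For $k\in K\setminus\{0\}$, we call $x$ *$k$-minimal* if there are no $v\in X$ and $c>0$ with $f(v)\le_Kf(x)-ck$. Every minimum is $k$-minimal. If $k\in\operatorname{int}K$, so is every weak minimum.

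A differentiable mapping $f$ is *$K$-convex* if and only if $f(v)-f(x)-f'(x)(v-x)\in K$ for all $v,x$.

The next two definitions are those of Bednarczuk and Leśniewski (2015), who build on the strict minima of Jiménez (2002). We restate the first using the equivalence of $y\notin r\mathbb B-K$ and $\rho(y)\ge r$.

**Definition 1** A point $\bar x$ is a *uniform strict local minimum of order 2* of $f$, with constant $\kappa>0$, if there are a neighbourhood $V$ of $\bar x$ and $\delta>0$ with the following property. For each $\|a\|<\delta$ there is $x_a\in V$, with $x_0=\bar x$, such that

$$\rho(f_a(v)-f_a(x_a))\ge\kappa\|v-x_a\|^2\quad\text{for all }v\in V. \tag{2}$$

**Definition 2** The *local domination property* (of order 2) holds at $\bar x$ if, for some $\kappa_0>0$ and all $v$ near $\bar x$,

$$f(v)\in f(\bar x)+\kappa_0\|v-\bar x\|^2\,\mathbb B+K.$$

It is *uniform*, with constant $\kappa_0$, if for each $\|a\|<\delta$ this relation holds for $f_a$ at $x_a$ and all $v\in V$.

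Contrary to Proposition 3 of that paper, (2) alone does not determine $x_a$.

**Example 1** Let $Y=\mathbb R^2$ with the maximum norm, $K=\mathbb R^2_+$, $f(x)=(x^2,x^2)$ and $a(x)=(2rx,-2rx)$, where $r>0$. Every point of $[-r,r]$ satisfies (2) with $\kappa=1$.

The question is thus whether minima can be chosen stably.

**Definition 3** A *selection* for $f$ is a mapping $\sigma$ from a ball $\{a:\|a\|<\delta'\}$, $\delta'>0$, into $X$ such that $\sigma(a)$ is a minimum of $f_a$ for each $a$.

We do not require $\sigma(a)$ to be a strict minimum. This makes the lower bounds stronger.

## 3. The uniform domination property

The case $\kappa_0=\kappa/2$ of the following proposition is the setting of Theorem 1 of Bednarczuk and Leśniewski (2015).

**Proposition 1** *Let $\dim Y\ge2$. Suppose that (2) and the uniform domination property hold with $\kappa_0<\kappa$. Then $x_a=\bar x$ for all $\|a\|<\delta$, and $f$ is not differentiable at $\bar x$.*

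**Proof** Domination gives $\rho(f_{a'}(x_{a'})-f_{a'}(x_a))\le\kappa_0\|x_a-x_{a'}\|^2$. Combining this with (2), we recover the Lipschitz estimate

$$(\kappa-\kappa_0)\|x_a-x_{a'}\|\le\|a-a'\|.$$

Fix $\mu\in K^*$ with $\|\mu\|=1$ and put $F(a):=\mu(f_a(x_a))$. By domination,

$$F(a')\le F(a)-\mu((a'-a)x_a)+\kappa_0\|x_a-x_{a'}\|^2.$$

The same holds with $a$ and $a'$ interchanged. Hence $F$ is differentiable, with $F'(a)b=-\mu(bx_a)$.

Suppose that $\mu\circ a=\mu\circ a'$. Then $F$ is constant on the segment $[a+b,a'+b]$ for every small $b$. Consequently $F'(a)=F'(a')$, and so $x_a=x_{a'}$.

Now take linearly independent $\mu_1,\mu_2\in K^*$, and $e\in Y$ with $\mu_1(e)=1$ and $\mu_2(e)=0$. Every operator $b$ is the sum of $b_2:=\mu_1(b\,\cdot)e$ and $b_1:=b-b_2$, and $\mu_i\circ b_i=0$. For small $b$ we get $x_{a+b}=x_{a+b_1}=x_a$. Thus $a\mapsto x_a$ is locally constant, and hence constant.

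If $f'(\bar x)$ existed, domination would give $(f'(\bar x)-a)h\in K$ for all $h$. By pointedness, $f'(\bar x)=a$ for every small $a$, which is impossible. □

## 4. The base constant of a cone

Let $E:=\{k\in K:\rho(k)=1\}$.

**Definition 4** We put

$$\beta_N(K):=\sup\{1/\|u\|:\ u\text{ is a convex combination of }N\text{ elements of }E\},$$

and we call $\beta(K):=\sup_N\beta_N(K)$ the *base constant* of $K$.

Recall that $K$ has a *bounded base* if and only if some $\lambda\in Y^*$ satisfies $\lambda(k)\ge\|k\|$ on $K$. The cone is *normal* if, for some $C$, the relation $0\le_Kk\le_Kk'$ implies $\|k\|\le C\|k'\|$. In that case $\rho(k)\le\|k\|\le C\rho(k)$ on $K$.

**Proposition 2**

*(i) If $\beta(K)<\infty$, there is $\lambda\in K^*$ with $\|\lambda\|=\beta(K)$ and $\lambda\ge\rho$ on $K$.*

*(ii) A normal cone has a bounded base if and only if $\beta(K)<\infty$.*

*(iii) If $\dim Y=m<\infty$, then $\beta(K)=\beta_m(K)<\infty$.*

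**Proof** (i) Separate $\operatorname{conv}E$ from the open ball $\beta(K)^{-1}\mathbb B$.

(ii) If $\lambda\ge\|\cdot\|$ on $K$, then $\lambda\ge1$ on $\operatorname{conv}E$, so $\beta(K)\le\|\lambda\|$. The converse follows from (i) and normality.

(iii) The set $\operatorname{conv}E$ is compact and does not contain $0$. A point of least norm lies on a supporting hyperplane. By Carathéodory's theorem, it is a convex combination of $m$ elements of $E$. □

**Example 2** Let $Y=\ell_p^m$, $1\le p\le\infty$, and $K=\mathbb R^m_+$. Then $\rho(k)=\|k\|_p$ on $K$. The coordinates of any $u\in\operatorname{conv}E$ have sum at least 1, so $\|u\|_p\ge m^{1/p-1}$. Equality holds for the average of the unit vectors. Hence

$$\beta(K)=m^{1-1/p}.$$

Averaging disjointly supported unit vectors also gives $\beta(K)=\infty$ for the positive cones of $c_0$, $C[0,1]$, $\ell_p$ and $L_p[0,1]$, $1<p\le\infty$.

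## 5. Lipschitz selections for K-convex mappings

We consider the following assumption, which involves no domination property of the perturbed mappings.

**(A)** *The mapping $f:X\to Y$ is $K$-convex and continuously Fréchet differentiable. The point $\bar x$ is a uniform strict local minimum of order 2 with constant $\kappa$, and the local domination property holds at $\bar x$.*

**Theorem 1** *If (A) holds and $\beta:=\beta(K)<\infty$, there is a selection $\sigma$ with $\sigma(0)=\bar x$ and*

$$\|\sigma(a)-\sigma(a')\|\le\frac{\beta}{2\kappa}\|a-a'\|.$$

*Near $a=0$, the points $\sigma(a)$ satisfy (2) on a common ball around $\bar x$, with constant $\kappa/\beta$.*

**Proof** Domination gives $f'(\bar x)h\in K$ for all $h$, so $f'(\bar x)=0$. Choose a closed ball $D\subset V$ around $\bar x$, of radius $R$, on which $\|f'\|<\delta$.

Let $x\in D$ and $a=f'(x)$. By $K$-convexity, $f_a(x)\le_Kf_a(x_a)$. Hence (2), with $v=x$, forces $x_a=x$.

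Take $\lambda$ from Proposition 2(i) and put $\varphi:=\lambda\circ f$. Since $f(v)-f(x)-f'(x)(v-x)\in K$, we obtain from (2)

$$\varphi(v)-\varphi(x)-\varphi'(x)(v-x)\ge\kappa\|v-x\|^2\quad\text{for all }x,v\in D. \tag{3}$$

By (3), $\varphi-\lambda\circ a$ is bounded below on $D$. Applying (3) at midpoints shows that its minimizing sequences are Cauchy. Its minimizer $\sigma(a)$ satisfies $\|\sigma(a)-\bar x\|\le\beta\|a\|/\kappa$.

For $\|a\|<\kappa R/\beta$, this minimizer is interior to $D$. Thus $\varphi'(\sigma(a))=\lambda\circ a$, and $\sigma(a)$ minimizes the convex function $\lambda\circ f_a$ on $X$. It is a minimum of $f_a$, because $\lambda>0$ on $K\setminus\{0\}$.

Adding two copies of (3) gives

$$2\kappa\|\sigma(a)-\sigma(a')\|^2\le\beta\|a-a'\|\,\|\sigma(a)-\sigma(a')\|.$$

The last assertion follows from (3) and $\rho\ge\lambda/\beta$. □

## 6. A family of K-convex mappings

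The mappings constructed here have a fixed curvature $k_0\in K$, except on short intervals of one variable. On each such interval the curvature is another element of $K$.

Let $c>0$, and let $k_0,k_1,k_2,\dots$ be a bounded sequence in $K$. Assume that for each $\nu\ge1$ there is $\mu_\nu\in K^*$ with

$$\|\mu_\nu\|\le1,\qquad\mu_\nu(k_0)\ge c,\qquad\mu_\nu(k_\nu)\ge c. \tag{4}$$

Fix $0<\varepsilon<1/64$ and put

$$t_\nu:=2^{-\nu},\qquad W_\nu:=[(1-\varepsilon)t_\nu,(1+\varepsilon)t_\nu],\qquad U_\nu:=[\tfrac34t_\nu,\tfrac54t_\nu].$$

The intervals $U_\nu$ are pairwise disjoint. Choose a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals 1 on $[-\frac12,\frac12]$. Define

$$q(t):=k_0+\sum_{\nu\ge1}\chi\Big(\frac{t-t_\nu}{\varepsilon t_\nu}\Big)(k_\nu-k_0)\in K,\qquad g(t):=2\int_0^t(t-r)q(r)\,dr.$$

Let $Z$ be $\mathbb R^{n-1}$ or $\ell_2$, and give $X=\mathbb R\times Z$ its Hilbert norm. Put

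$$f(t,z):=g(t)+\|z\|^2k_0. \tag{5}$$

We have

$$\Delta(t',t):=g(t')-g(t)-g'(t)(t'-t)=2\int_t^{t'}(t'-r)q(r)\,dr\in K. \tag{6}$$

Hence $f$ is $K$-convex. Its derivative is Lipschitz, and $f(x)\ge_Kf(0)=0$ for all $x$. In particular, the local domination property holds at $0$.

**Proposition 3** *The mapping (5) satisfies (A) at $\bar x=0$ with $\kappa=c(1-64\varepsilon)$. Moreover, (2) holds for every $a\in\mathcal L(X,Y)$, with $V=X$ and $\|x_a\|\le\|a\|/(2\kappa)$.*

**Proof** The set $M:=\{\mu\in K^*:\|\mu\|\le1,\ \mu(k_0)\ge c\}$ is convex and weak* compact. Define a continuous path $t\mapsto\mu^t\in M$, $t>0$, as follows. It equals $\mu_\nu$ on $U_\nu$, is affine between consecutive intervals $U_\nu$, and equals $\mu_1$ for $t\ge t_1$.

Call a pair $(t,\mu)$ *admissible* if either $t>0$ and $\mu=\mu^t$, or $t\le0$ and $\mu\in M$. We claim that every admissible pair satisfies

$$\mu(\Delta(t',t))\ge\kappa(t'-t)^2\quad\text{for all }t'\in\mathbb R. \tag{7}$$

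Indeed, $\mu(q(r))\ge0$ for all $r$. Also $\mu(q(r))\ge c$ unless $r\in W_\nu$ for some $\nu$ with $t\notin U_\nu$. If such a $W_\nu$ meets the interval between $t$ and $t'$, then $t_\nu\le8|t'-t|$. The total length of these $W_\nu$ is therefore at most $32\varepsilon|t'-t|$. Now (6) gives (7).

Write $a(t,z)=t\alpha+Bz$, with $\alpha\in Y$ and $B\in\mathcal L(Z,Y)$. We next find an admissible pair with $\mu(g'(t)-\alpha)=0$.

- If $\mu(\alpha)\le0$ for some $\mu\in M$, take this $\mu$ and $t=\mu(\alpha)/(2\mu(k_0))\le0$.
- Otherwise, $\min_{\mu\in M}\mu(\alpha)>0$. The continuous function $t\mapsto\mu^t(g'(t)-\alpha)$ is then negative for small $t>0$ and positive for large $t$. Take one of its zeros.

Define $z\in Z$ by $2\mu(k_0)\langle z,\cdot\rangle=\mu\circ B$, and put $x_a:=(t,z)$. Then $\mu\circ f'(x_a)=\mu\circ a$. By (7) and $\mu(k_0)\ge\kappa$,

$$\mu(f_a(v)-f_a(x_a))\ge\kappa\|v-x_a\|^2\quad\text{for all }v\in X. \tag{8}$$

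In view of (1), this proves (2).

The pair $(0,\mu)$ is also admissible, so $\mu(f(x_a))\ge\kappa\|x_a\|^2$. Adding (8) with $v=0$ gives $2\kappa\|x_a\|^2\le\mu(ax_a)$. Hence $\|x_a\|\le\|a\|/(2\kappa)$, and in particular $x_0=0$. □

## 7. Lower bounds for the Lipschitz constant

The idea is to run a binary search against a given selection. Each coordinate of $z$ reveals which half of a family of objectives receives less weight. Later perturbations are so small that, by continuity, they almost preserve this information. After $d$ steps we have isolated one objective out of $2^d$. We then move to an interval $W_\nu$ on which only this objective has curvature.

**Proposition 4** *Let $f$ be given by (5), and let $0\le d\le\dim Z$ be an integer. Let*

$$u=\sum_{j=1}^{2^d}p_jw_j,\qquad p_j>0,\qquad\sum_jp_j=1,$$

*where each $w_j$ occurs infinitely often among $k_1,k_2,\dots$. Suppose that $\gamma u\le_Kk_0$ for some $\gamma>0$.*

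*If $\sigma$ is $L$-Lipschitz on a ball around $0\in\mathcal L(X,Y)$, and $\sigma(a)$ is $k_0$-minimal for $f_a$ for every $a$ in this ball, then*

$$L\ge\frac{\gamma}{2\|k_0\|}.$$

**Proof** Write $\sigma(a)=(t(a),z(a))$ and fix $\eta>0$. For a nonempty set $S$ of indices put

$$u_S:=\sum_{j\in S}p_jw_j\Big/\sum_{j\in S}p_j.$$

*Step 1: the binary search.* We construct index sets $S_l$ of size $2^{d-l}$, open sets $O_l$ of operators, and operators $b_l\in O_l$. Start with $S_0=\{1,\dots,2^d\}$, $b_0=0$, and the open ball $O_0$ on which $\sigma$ is defined.

At stage $l\in\{1,\dots,d\}$, split $S_{l-1}$ into two parts $S'$ and $S''$ of equal size. Put $h_l:=u_{S'}-u_{S''}$ and

$$b_l(t,z):=b_{l-1}(t,z)+2r_lz_lh_l,$$

where $r_l>0$ is so small that $b_l\in O_{l-1}$.

The vector $u_{S'}-u_{S_{l-1}}$ is a positive multiple of $h_l$, and $u_{S''}-u_{S_{l-1}}$ is a negative multiple of $h_l$. We can therefore choose $S_l\in\{S',S''\}$ and $\xi_l\in(-1,1)$ such that

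$$u_{S_l}-u_{S_{l-1}}=\xi_lh_l\quad\text{and}\quad\xi_lz_l(b_l)\le0.$$

The set $O_l:=\{a\in O_{l-1}:\xi_lz_l(a)<\eta r_l\}$ is open and contains $b_l$.

At the end, $S_d=\{j\}$ for some $j$. With $w:=w_j$ we have

$$w-\sum_{l=1}^d\xi_lh_l=u,\qquad\sum_{l=1}^d\frac{\xi_lz_l(a)}{r_l}\le d\eta\quad\text{for }a\in O_d. \tag{9}$$

*Step 2: moving to $W_\nu$.* Since $g'(t_\nu)\to0$, we can choose $\nu$ with $k_\nu=w$ such that the operators

$$a_s(t,z):=b_d(t,z)+t\big(g'(t_\nu)+2sk_0\big)$$

belong to $O_d$ for all small $|s|$. Put $\tau(s):=t(a_s)-t_\nu$.

Replacing the first coordinate of $\sigma(a_s)$ by $t_\nu$ changes the value of $f_{a_s}$ by

$$-\Delta(t(a_s),t_\nu)+2s\tau(s)k_0\ \le_K\ 2s\tau(s)k_0.$$

By $k_0$-minimality, $s\tau(s)\ge0$. Continuity gives $\tau(0)=0$. Therefore

$$0\le\tau(s)\le2Ls\|k_0\|\quad\text{for small }s>0. \tag{10}$$

*Step 3: a descent direction.* Fix $s>0$ so small that $\tau:=\tau(s)<\varepsilon t_\nu/2$. For $|t-t_\nu|<\varepsilon t_\nu/2$ we have, up to an additive constant,

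$$f_{a_s}(t,z)=(t-t_\nu)^2w-2s(t-t_\nu)k_0+\|z\|^2k_0-2\sum_{l=1}^dr_lz_lh_l.$$

Define $\zeta\in Z$ by $\zeta_l:=\tau\xi_l/r_l$ for $l\le d$, with all other coordinates zero. By the identity in (9), for small $\theta>0$,

$$\begin{aligned}
&f_{a_s}\big(\sigma(a_s)+\theta(1,\zeta)\big)-f_{a_s}(\sigma(a_s))\\
&\qquad=2\theta\Big(\tau u+\big(\langle z(a_s),\zeta\rangle-s\big)k_0\Big)+\theta^2\big(w+\|\zeta\|^2k_0\big).
\end{aligned}$$

Here $u\le_Kk_0/\gamma$ and $w\le_Kk_0/(\gamma p_j)$. The inequality in (9) gives $\langle z(a_s),\zeta\rangle\le\tau d\eta$. Hence the increment is bounded above, in the order of $K$, by

$$\Big(2\theta\big(\tau(\gamma^{-1}+d\eta)-s\big)+C\theta^2\Big)k_0,$$

with $C$ independent of $\theta$.

By $k_0$-minimality, $s\le\tau(\gamma^{-1}+d\eta)$. Together with (10), this gives

$$1\le2L\|k_0\|(\gamma^{-1}+d\eta).$$

It remains to let $\eta\to0$. □

**Theorem 2** *Let $n\ge1$, $\kappa>0$ and $0<\beta'<\beta_{2^{n-1}}(K)$. There is a mapping $f:\mathbb R^n\to Y$ with Lipschitz derivative that satisfies (A) at $0$ with constant $\kappa$, and for which every Lipschitz selection, on any ball, has Lipschitz constant greater than*

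$$\frac{\beta'}{2\kappa}.$$

*For this mapping, (2) holds for every $a$, with $V=\mathbb R^n$ and $\|x_a\|\le\|a\|/(2\kappa)$.*

**Proof** Put $d:=n-1$. Choose a convex combination $u=\sum_{j=1}^{2^d}p_jw_j$ of elements of $E$, and $\varepsilon\in(0,1/64)$, such that

$$\frac{1-64\varepsilon}{\|u\|}>\beta'.$$

By repeating vectors and splitting their weights, we may assume that all $p_j$ are positive.

Put $\gamma:=1/\min_jp_j$ and $k_0:=\gamma u$, so that $w_j\le_Kk_0$ for every $j$. Let $k_1,k_2,\dots$ run periodically through the $w_j$. By (1), there are $\mu_\nu\in K^*$ with $\|\mu_\nu\|\le1$ and $\mu_\nu(k_\nu)=1$. They satisfy (4) with $c=1$.

By Proposition 3, the mapping (5) has growth constant $\kappa_1=1-64\varepsilon$. By Proposition 4, every $L$-Lipschitz selection satisfies

$$L\ge\frac1{2\|u\|}>\frac{\beta'}{2\kappa_1}.$$

Multiplying $f$ by $\kappa/\kappa_1$ completes the proof. □

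Theorems 1 and 2 show that $\beta(K)/(2\kappa)$ is the optimal constant over all spaces $X$ and all mappings satisfying (A). With Proposition 2(iii) and Example 2 we obtain the following.

**Corollary 1** *Let $\dim Y=m\le2^{n-1}$. The least $L$ such that every $f:\mathbb R^n\to Y$ satisfying (A) with constant $\kappa$ has an $L$-Lipschitz selection is $\beta(K)/(2\kappa)$. For $Y=\ell_p^m$ and $K=\mathbb R^m_+$, it equals*

$$\frac{m^{1-1/p}}{2\kappa}.$$

*In particular, it equals $2^{n-1}/(2\kappa)$ for $p=\infty$ and $m=2^{n-1}$.*

For $\ell_p^m$, allowing weak minima in the selections does not lower this constant. Indeed, we may take $u$ to be the average of the unit vectors, and then $k_0\in\operatorname{int}K$.

When $\beta(K)=\infty$ and $K$ is normal, a single mapping defeats all Lipschitz constants.

**Theorem 3** *For a normal cone $K$, the following are equivalent.*

*(i) $K$ has a bounded base.*

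*(ii) For every Banach space $X$, every $f:X\to Y$ satisfying (A) has a Lipschitz selection.*

*(iii) Every $f:\ell_2\to Y$ that satisfies (A) and has a Lipschitz derivative has a Lipschitz selection.*

**Proof** By Proposition 2 and Theorem 1, (i) implies (ii). Clearly, (ii) implies (iii).

Suppose that (i) fails, so that $\beta(K)=\infty$. Choose $u_i\in\operatorname{conv}E$ with $\|u_i\|\le4^{-i}$, $i\ge1$. Write each $u_i$ as a convex combination, with positive weights, of $2^{d_i}$ elements of $E$. Let $k_1,k_2,\dots$ list all these elements, each infinitely often. This sequence is bounded by normality.

Fix $e\in E$ and put

$$k_0:=e+\sum_{i\ge1}2^iu_i.$$

Then $\rho(k_0)\ge1$. Let $\mu_\nu$ be the average of two functionals attaining the maximum in (1) at $k_0$ and at $k_\nu$, respectively. Condition (4) holds with $c=1/2$.

The mapping (5), with $Z=\ell_2$, satisfies (A) and has a Lipschitz derivative. Since $2^iu_i\le_Kk_0$, Proposition 4 shows that an $L$-Lipschitz selection would satisfy $L\ge2^i/(2\|k_0\|)$ for every $i$. Hence (iii) fails. □

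In particular, (iii) fails for $Y=\ell_2$ with its usual order.

**Remark 1** The mappings (5) are of class $C^\infty$ outside the hyperplane $t=0$. If the radius $\delta'$ of the ball of perturbations is prescribed, the mapping in Theorem 2 can be taken of class $C^\infty$ everywhere.

To see this, fix $L<\gamma/(2\|k_0\|)$, and fix $\eta$ small enough to give a contradiction in Step 3. For an $L$-Lipschitz selection, the numbers $r_l$ and the radius of a ball around $b_d$ inside $O_d$ can be chosen in terms of $L$, $\delta'$, $\eta$ and the $w_j$ alone. Also $\|g'(t_\nu)\|\le2t_\nu\sup_i\|k_i\|$. Thus only finitely many indices $\nu$, known in advance, are needed. The remaining $k_\nu$ can be replaced by $k_0$.

**Remark 2** If instead the ball may shrink and $f:\mathbb R^n\to Y$ is of class $C^2$, the constant is at most linear in $n$.

Under (A), the quadratic map $Q(h):=\frac12f''(\bar x)(h,h)$ takes values in $K$, and $\rho(Q(h))\ge\kappa\|h\|^2$. By the spectral theorem, a convex combination of values of $Q$ at unit vectors is a convex combination of $n$ such values. Its $\rho$-value is therefore at least $\kappa/n$. Separation gives $\lambda\in K^*$ with $\|\lambda\|=1$ and $\lambda(Q(h))\ge\kappa\|h\|^2/n$. For any $L>n/(2\kappa)$, the unique minimizer of $\lambda\circ f_a$ is an $L$-Lipschitz selection on a small ball.

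Corollary 1 thus gives an exponential gap between $C^2$ mappings and mappings with Lipschitz derivative. For the latter, we do not know whether the optimal constant stays bounded when $n\ge2$ is fixed and the number of objectives tends to infinity.

## 8. Uniform strict minima without domination

We finally show that the domination property cannot be removed from (A), even if only continuity is required.

**Theorem 4** *Let $\dim Y\ge2$. There is a $K$-convex mapping $f:\mathbb R^2\to Y$ with Lipschitz derivative and a point $\bar x$ such that:*

*(i) $\bar x$ is a uniform strict local minimum of order 2, with $V=\mathbb R^2$ and $\|x_a-\bar x\|=O(\|a\|)$;*

*(ii) $f$ has no continuous selection on any ball.*

*If $\operatorname{int}K\ne\emptyset$, then $f$ can be chosen so that (ii) also holds for weak minima.*

**Proof** *Step 1: a convex function.* Let $\omega(r):=2^{\lfloor\log_2r\rfloor}$ for $r>0$, and $\omega(r):=0$ for $r\le0$. Consider the closed staircase

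$$\Gamma:=\{(s,r):\omega(r-)\le s\le\omega(r+)\}\subset\{(s,r):|s|\le|r|\}.$$

Enumerate as $J_1,J_2,\dots$ all segments $[s',s'']\times\{r\}$ that are disjoint from $\Gamma$ and have rational $s'<s''$ and $r$. Put

$$\varepsilon_i:=2^{-i}\min\{1,d(J_i,\Gamma)\},\qquad\phi(p):=\tfrac12\|p\|^2+\sum_i\varepsilon_i\,d(p,J_i).$$

The function $\phi$ is strongly convex. Its conjugate $G$ is therefore convex with a Lipschitz gradient, and $\nabla G(x)=p$ if and only if $x\in\partial\phi(p)$ (see Rockafellar and Wets, 1998).

Let $p\in\Gamma$, and let $\pi_i$ be its projection onto $J_i$. For every $p'$,

$$d(p',J_i)\le\|p'-\pi_i\|\le d(p,J_i)+\Big\langle\frac{p-\pi_i}{\|p-\pi_i\|},p'-p\Big\rangle+\frac{\|p'-p\|^2}{2d(p,J_i)}.$$

Summing, we see that $\phi$ is differentiable at $p$. Its gradient $x(p)$ satisfies

$$\phi(p')\le\phi(p)+\langle x(p),p'-p\rangle+\|p'-p\|^2.$$

Passing to conjugates gives

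$$G(v)\ge G(x(p))+\langle p,v-x(p)\rangle+\tfrac14\|v-x(p)\|^2\quad\text{for }p\in\Gamma,\ v\in\mathbb R^2. \tag{11}$$

Put $\bar x:=x(0)$. Adding the inequalities (11) for $p$ and for $0$ gives $\|x(p)-\bar x\|\le2\|p\|$.

*Step 2: proof of (i).* Fix $k\in K\setminus\{0\}$, taking $k\in\operatorname{int}K$ if possible. Since $K^*$ separates points, there are linearly independent $\mu_1,\mu_2\in K^*$ with $\mu_1(k)=\mu_2(k)=1$. Choose $e\in Y$ with $\mu_1(e)=1$ and $\mu_2(e)=-1$, and define

$$f(t,y):=G(t,y)\,k+te.$$

This mapping is $K$-convex and has a Lipschitz derivative.

Put $C:=\max_i\|\mu_i\|$, and let $C\|a\|<1/2$. For $\mu=\theta\mu_1+(1-\theta)\mu_2$, $\theta\in[0,1]$, we have

$$\mu\circ f_a=G-\langle p_\theta,\cdot\rangle,\qquad p_\theta:=\mu\circ a+(1-2\theta,0).$$

The point $p_0$ lies in the open set $\{s>\omega(r+)\}$, and $p_1$ lies in the open set $\{s<\omega(r-)\}$. These two sets partition the complement of $\Gamma$. Hence $p_\theta\in\Gamma$ for some $\theta$, and then $\|p_\theta\|\le\sqrt2\,C\|a\|$.

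By (1) and (11), the point $x_a:=x(p_\theta)$ satisfies (2) with $\kappa=1/(4C)$. Moreover, $\|x_a-\bar x\|\le2\sqrt2\,C\|a\|$.

*Step 3: proof of (ii).* Consider the perturbations $(t,y)\mapsto ryk$. Suppose that they have $k$-minimal points $(t(r),y(r))$ that depend continuously on $r$ near $0$. Then $y(r)$ minimizes $y\mapsto G(t(r),y)-ry$. Hence

$$\nabla G(t(r),y(r))=p(r):=(s(r),r)$$

for a continuous function $s$.

Since $\omega$ has jumps arbitrarily close to $0$, the curve $p(r)$ cannot stay in $\Gamma$. As $\Gamma$ is closed, $p(r_0)\notin\Gamma$ for some rational $r_0$. Then $p(r_0)$ lies in the relative interior of some $J_i$.

Write $\phi=\phi_1+\phi_2$, where $\phi_2$ collects the terms whose segments lie on the line $r=r_0$. The terms are convex and their Lipschitz constants $\varepsilon_j$ are summable. Thus $\phi_1$ is differentiable at $p(r_0)$, and $\phi_2$ is differentiable off this line. For $r\ne r_0$,

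$$(t(r),y(r))\in\partial\phi_1(p(r))+\nabla\phi_2(p(r)).$$

As $r\to r_0$, the elements of $\partial\phi_1(p(r))$ converge to $\nabla\phi_1(p(r_0))$. For $r$ near $r_0$, the second coordinate of $\nabla\phi_2(p(r))$ is at least $\varepsilon_i$ if $r>r_0$, and at most $-\varepsilon_i$ if $r<r_0$. Thus $y$ has a jump of at least $2\varepsilon_i$ at $r_0$, a contradiction. □

For $Y=\mathbb R^2$ and $K=\mathbb R^2_+$, the example is the pair of convex functions $G(t,y)+t$ and $G(t,y)-t$.
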